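# List-Decodable Mean Estimation, One Attribute at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable mean estimation, an $\alpha$ fraction of a sample set in $\mathbb R^d$ comes from $N(\mu,\mathbb I_d)$, the rest is adversarial, and one seeks a short list containing a good estimate of $\mu$. Known algorithms pay for accuracy in the exponent of $d$, even when $\mu$ is sparse. We show that this cost disappears in the $L_\infty$-norm. For arbitrary $\mu$ and arbitrarily small $\epsilon$, one deterministic pass over the coordinates achieves $L_\infty$-error $\epsilon$ with a list of size $L=\exp(O(\log^2(1/\alpha)/\epsilon^2))$. For $\alpha\le\frac12$ it takes $O(L\log d)$ samples and $\mathrm{poly}(L)\cdot\tilde O(d)$ time. The list size and sample size are optimal up to the constant in the exponent. As a consequence, a $k$-sparse mean can be estimated with minimax Euclidean error in time $(1/\alpha)^{O(k)}\cdot\tilde O(d)$. A statistical query lower bound indicates that the exponential dependence on $k$ cannot be removed at any fixed exponent of $d$.

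## 1 Introduction

Estimating a mean from contaminated data is a basic problem of robust statistics. Call a multiset $T$ of $n$ points in $\mathbb R^d$ *$\alpha$-pure* if it contains a set $S_G$ of $\lceil\alpha n\rceil$ independent draws from $N(\mu,\mathbb I_d)$. The other points are added by an adversary who has seen $S_G$. When $\alpha$ is close to $1$, a single estimate can have error $O(1-\alpha)$. When $\alpha\le\frac12$, one has to return a list [CSV17], and the best Euclidean error with $O(1/\alpha)$ candidates is $\Theta(\sqrt{\log(1/\alpha)})$ [DKS18]. To treat both regimes together, write

$$\Lambda:=\log(1/\alpha),\qquad \epsilon_\alpha:=\min\{\Lambda,\sqrt\Lambda\},$$

so that $\epsilon_\alpha$ is the minimax rate in each.

Algorithms that approach this rate for small $\alpha$ are expensive in high dimension. For $k$-sparse $\mu$, Zeng and Shen [ZS22] obtained error roughly $\alpha^{-1/(2\ell)}$ from a number of samples poly-logarithmic in $d$, but their running time grows as $d^{O(\ell)}$. The concurrent algorithm of [DKK+22b] reaches the minimax rate with a factor $d^{O(\Lambda)}$ in the running time. More recently, [CCKL25] showed that any error $\epsilon$ is attainable with a list of size $\exp(O(\Lambda^2/\epsilon^2))$, using time and samples that grow as $d^{O(\Lambda^2/\epsilon^2)}$.

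One step of Zeng and Shen's algorithm does take time linear in $d$. It clusters the samples into $L_\infty$-balls whose radius is of order $\sqrt{\log d}$. This step only prepares the data, and all of the accuracy comes later from polynomial filters. We ask how much can be done without those filters:

> How accurately can a mean be list-decoded in the $L_\infty$-norm from $O(\log d)$ samples, in time nearly linear in $d$, with a list whose size does not depend on $d$?

Decoding the coordinates separately does not answer this, since two candidates for each coordinate give $2^d$ vectors. We show that every accuracy is attainable.

**Theorem 1 (Main result).** *There is an absolute constant $C$ and a deterministic algorithm with the following guarantee. Let $\alpha,\tau\in(0,1)$ and $0<\epsilon\le\epsilon_\alpha$, and set*

$$L=\exp(C\Lambda^2/\epsilon^2),\qquad \Gamma=L/(1-\alpha)^2 .$$

*Let $\mu\in\mathbb R^d$ be arbitrary. Given an $\alpha$-pure set of $n\ge\Gamma\log(2d/\tau)$ samples, the algorithm runs in time $O(\Gamma\, dn\log n)$ and returns at most $L$ vectors. With probability at least $1-\tau$, one of them satisfies $\|\hat\mu-\mu\|_\infty\le\epsilon$.*

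**Remark 2.** The list size and sample size are optimal up to the value of $C$, even for $1$-sparse means (Theorem 19). To our knowledge, the only previous algorithm for small $\epsilon$ is the Euclidean one of [CCKL25]. It uses $d^{O(\log L)}+\exp(L)$ samples and time $d^{O(\log L)}+\exp\exp(\tilde O(\log L))$.

**Remark 3.** Suppose every non-zero entry of $\mu$ has magnitude at least $\beta$. Take $\epsilon=\min\{\beta/3,\epsilon_\alpha\}$ and threshold the candidates at $\beta/2$. The list then contains the *exact signed support* of $\mu$. The list size, sample size and running time are all independent of the sparsity.

In the Euclidean norm, we obtain that the problem of [ZS22] is fixed-parameter tractable at the minimax rate.

**Theorem 4 (Sparse means).** *Let $\alpha,\tau\in(0,1)$, let $\mu$ be $k$-sparse, and set $\Gamma_k=(2/\alpha)^{Ck}/(1-\alpha)^2$ for a large absolute constant $C$. Given an $\alpha$-pure set of $n\ge\Gamma_k\log(2d/\tau)$ samples, a deterministic algorithm runs in time $O(\Gamma_k\, dn\log n)$ and returns at most $2/\alpha$ vectors, all $k$-sparse. If $\alpha\ge\frac34$, it returns only one. With probability at least $1-\tau$, some returned vector satisfies $\|\hat\mu-\mu\|_2=O(\epsilon_\alpha)$.*

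**Remark 5.** For $\alpha\le\frac12$, the minimax error is thus attained in polynomial time whenever $k\Lambda=O(\log d)$, and in time $d^{1+o(1)}$ whenever $k\Lambda=o(\log d)$. The previous exponents of $d$ were $O(\Lambda)$ [DKK+22b] and $O(k)$ (by enumerating supports). For large $k$, the algorithms of [ZS22, DKK+22b] use far fewer samples. Theorem 20 gives evidence that this trade-off is inherent.

**Corollary 6 ($L_p$-norms).** *For every $p>2$, $\alpha\in(0,1)$ and $\zeta>0$, an arbitrary mean can be list-decoded to $L_p$-error $\zeta$, with high probability, using time and samples $f(\alpha,\zeta,p)\cdot d^{C}$ and a list of size $f(\alpha,\zeta,p)$. Here $f$ does not depend on $d$, and $C$ is an absolute constant.*

For $p=2$, statistical query algorithms admit no such bound [DKS18, Theorem 1.6]. In this sense the Euclidean norm is the only hard case among $2\le p\le\infty$.

**Remark 7.** Our results use the independence and the exact Gaussian tails of the coordinates. As in [ZS22], the adversary adds points and does not delete them. We have not optimized constants.

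### 1.1 Overview of Our Techniques

We read the coordinates in order and maintain a list of partial estimates, each with its own subset of the samples. At each coordinate, a partial estimate may branch into several guesses for $\mu_i$.

**Filters that may discard most of the clean samples.** A filter normally has to preserve nearly all clean samples, so that they still look Gaussian. A filter that reads only coordinate $i$ is free of this requirement if that coordinate is never used again, because the later coordinates are independent of it. To pursue the guess that $\mu_i$ lies to the right of the median, we can therefore keep only a far right tail of the data. If the guess is correct by a margin $g$, then keeping the tail at distance $r$ multiplies the clean fraction by $e^{\Omega(gr)}$. To pursue the guess that $\mu_i$ is near the median, we delete any tail that is too heavy. This multiplies the clean fraction by a factor only slightly above $1$.

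**A one-dimensional Kraft inequality.** We give each guess a *price*, which is roughly its gain raised to the power $-q$, for $q\asymp\Lambda/\epsilon^2$. The central result is that, for *every* distribution on the line, the guesses can be chosen so that the non-negligible prices sum to at most $1$ (Theorem 14). Prices multiply across coordinates. The clean fraction cannot exceed $1$, so the correct sequence of guesses has total price at least $\alpha^{2q}$. At most $\alpha^{-2q}$ sequences have such a price, however large $d$ is. The same price also bounds the number of filtering steps and the loss of clean samples, which gives the $O(\log d)$ sample size.

### 1.2 Related Works

**A minority of clean samples.** The list-decodable setting for mean estimation is due to [CSV17]. Nearly linear running times are known at Euclidean error about $\alpha^{-1/2}$ [CMY20, DKK+22a], and sparse means were treated in [ZS22, DKK+22b]. The closest result to Theorem 1 is that of Chen, Compton, Kane and Li [CCKL25], who determined the optimal list size for Euclidean error $\epsilon$. For $\alpha\le\frac12$, the *existence* of a list as in Theorem 1 follows from their work. Our contribution is to find it in nearly linear time from logarithmically many samples, by a different argument.

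**A majority of clean samples.** After the first efficient robust estimators [DKK+16, LRV16], sparse means were studied in [BDLS17]. Error $O(1-\alpha)$ under Huber contamination was obtained in polynomial time in [DKK+24]. Running times $d^{2-\Omega(1)}$ were obtained through fast correlation detection [Pen24, IP26]. Those two works tolerate deletions and depend much more mildly on $k$. Theorem 4 lowers the exponent of $d$ to $1+o(1)$ for additive contamination, fixed $\alpha$ and $k=o(\log d)$.

**Sources of the ideas.** Our price descends from the potential $\sum_i\alpha_i^{-2}$ of the multifilter in [DKS18], which [ZS22] also uses. A potential with an adjustable exponent appears in [DKK+22a]. Column-by-column decoding, with a list size independent of the number of columns, was used for interleaved codes in [GGR11]. Quantiles at many levels were used for one-dimensional Huber contamination in [LG24]. Our list reduction is an algorithmic form of a counting argument in [DKS18], in the disjoint-cell version presented in [CCKL25].

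### 1.3 Roadmap

Section 2 fixes notation and the conditions we need from the clean samples. Section 3 presents the algorithms, their guarantees and the lower bounds. Section 4 lists open questions. All proofs are in the appendix.

## 2 Preliminaries

**Vectors and boxes.** Let $\|v\|_{2,k}$ be the maximum of $u\cdot v$ over $k$-sparse unit vectors $u$, so that $\|v\|_{2,k}\le\sqrt k\|v\|_\infty$. The vector $\mathrm{trim}_k(v)$ retains the $k$ entries of $v$ of largest magnitude and is zero elsewhere. A *box* is a product of $d$ intervals. It *constrains* coordinate $i$ if its $i$-th interval is not $\mathbb R$.

**Probability.** Let $G\sim N(\mu,\mathbb I_d)$. We write $\phi_a$ for the density of $N(a,1)$, $\phi=\phi_0$, and $\bar\Phi(y)=\int_y^\infty\phi$. Recall that $\bar\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$.

**Computation.** Arithmetic, comparison, rounding, and evaluation of $\exp$, $\log$ and $\bar\Phi$ have unit cost. The letter $C$ denotes an absolute constant, not always the same one.

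**Fact 8 (Uniform convergence [Tal94]).** *Fix a class of sets of VC dimension $V$ and draw $N$ independent samples. With probability at least $1-\tau$, all empirical frequencies are within $C\sqrt{(V+\log(1/\tau))/N}$ of the true probabilities.*

**Fact 9 ([DKK+22b, Fact 2.2]).** *If $\mu$ is $k$-sparse, then $\|\mathrm{trim}_k(\nu)-\mu\|_2\le3\|\nu-\mu\|_{2,k}$ for every $\nu$.*

### 2.1 Parameters and Gaussian Tails

Fix $0<\epsilon\le\epsilon_\alpha$. Write $s_j=2^j$, and let $J$ be the least integer with $s_J\ge256\Lambda/\epsilon$. Set

$$\delta=\min\{\epsilon,1\},\qquad q=640\,s_J/\epsilon,\qquad\theta=\alpha^{2q}.$$

From $\epsilon\le\Lambda$, $\epsilon^2\le\Lambda$ and $s_J<512\Lambda/\epsilon$ we get

$$s_J\ge256\max\{1,\epsilon\},\qquad q\delta\ge640\cdot256,\qquad \tfrac52s_J^2\le\log\tfrac1\theta=O(\Lambda^2/\epsilon^2).\tag{2.1}$$

**Lemma 10.** *Let $s\in\{1,2,4,\dots\}$. Then $\bar\Phi(s-1)\ge e^{-3s^2/2}$. Moreover, $\bar\Phi(y)\ge e^{s(y'-y)/4}\,\bar\Phi(y')$ whenever $s/2-1\le y\le y'$.*

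### 2.2 Representative Set

Zeng and Shen ask the clean samples to represent the Gaussian on sparse polynomial thresholds. We need the analogous condition for boxes and halfspaces.

**Definition 11 (Representative set).** The set $S_G$ is *representative* if

$$|S_G\cap X|\ge\alpha\Pr[G\in X]\cdot|S_G|$$

for every box $X$ that constrains at most $\theta^{-2}$ coordinates and has $\Pr[G\in X]\ge\theta^2$. It is *$k$-regular* if, for every halfspace $H$ with a $k$-sparse normal vector, the frequency of $H$ in $S_G$ is within $\alpha(1-\alpha)/24$ of $\Pr[G\in H]$.

**Proposition 12 (Sample complexity).** *If $|S_G|\ge C\theta^{-6}(1-\alpha)^{-2}\log(2d/\tau)$, then $S_G$ is representative with probability at least $1-\tau$. If $|S_G|\ge Ck\,\alpha^{-2}(1-\alpha)^{-2}\log(2d/\tau)$, then it is $k$-regular with probability at least $1-\tau$.*

## 3 Main Algorithms and Performance Guarantees

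The algorithm is built from guesses about one coordinate, each paired with a filter.

**Definition 13 (Branch and price).** A *branch* is a triple $(I,A,b)$, where $I,A\subseteq\mathbb R$ are intervals and $b>0$ satisfies

$$\Pr_{y\sim N(m,1)}[y\in A]\ge b\quad\text{for all }m\in I .$$

Its *price* under a distribution $P$ on $\mathbb R$ is $\pi=P(A)^q/b^{q+1}$. The branch is *active* if $\pi\ge\theta$.

The guess is that $\mu_i\in I$, and the filter keeps the samples with $x_i\in A$. If the guess is correct, the clean fraction is multiplied by about $b/P(A)$ or more. The extra factor $1/b$ in the price charges for the clean samples that are lost.

The subroutine SPLIT supplies a family of branches. In the main algorithm, a *node* $(\nu,U,W)$ consists of a partial estimate, a subset of the samples and a weight. We write $\mathrm{mid}(I)$ for the midpoint of $I$.

> **Algorithm 1: Main algorithm**
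>
> 1. Start with the single node $(\emptyset,T,1)$.
> 2. For $i=1,\dots,d$, replace every node $(\nu,U,W)$ by its children. To find them, let $P$ be the empirical distribution of $x_i$ over $x\in U$, and compute the active branches of SPLIT$(P)$.
>    - (i) If exactly one branch $(I,A,b)$ is active, the only child is $((\nu,\mathrm{mid}(I)),\,U,\,W)$.
>    - (ii) Otherwise, every active branch $(I,A,b)$ whose price satisfies $W\pi\ge\theta$ gives a child $((\nu,\mathrm{mid}(I)),\,\{x\in U:x_i\in A\},\,W\pi)$.
> 3. Return the vectors $\nu$ of the final nodes.

### 3.1 Overview of SPLIT

SPLIT compares the tails of $P$ with Gaussian tails at dyadic distances from the median. Let $\gamma=\delta/64$. For $0\le j\le J$, define

$$r_j=s_j-1,\qquad p_j=\bar\Phi(r_j),\qquad g_j=\frac1{16}\Big(\frac{\epsilon s_j}{s_J}+\frac{\delta}{s_j}\Big),\qquad u_j=3\sum_{l<j}g_l,$$

$$H_j=(u_j+r_j,\infty),\qquad \gamma_j=\frac{s_jg_j}4,\qquad w_j=\sqrt{2\log\frac1{\gamma p_j}}.$$

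The tail $H_j$ has probability exactly $p_j$ under $N(u_j,1)$. Suppose $P(H_j)\le p_j$ but $P(H_{j+1})>p_{j+1}$, and cut the line between $u_j$ and $u_{j+1}$. A mean to the right of the cut gains from keeping only $H_j$. A mean to the left of it gains from deleting $H_{j+1}$. Thus both guesses make progress, even when the mean lies exactly at the cut.

> **Algorithm 2: SPLIT$(P)$**
>
> 1. Translate the line so that $0$ is a median of $P$. Translate all branches back at the end.
> 2. Let $j\le J$ be the largest index with $P(H_j)\le p_j$. It exists because $P(H_0)\le\frac12=p_0$. Set $c_+=u_j+2g_j$. If $j<J$, set $(B_+,\sigma_+)=(H_{j+1},p_{j+1})$. If $j=J$, set $(B_+,\sigma_+)=(\emptyset,0)$.
> 3. For $h=0,1,2,\dots$, let $\kappa_h=\min\{h\epsilon,\frac14\}$ and define the *outer branch*
> $$I_h=[c_++h\epsilon,\;c_++(h+1)\epsilon],\quad A_h=H_j\cap(I_h+[-w_j,w_j]),\quad b_h=p_je^{\gamma_j+\kappa_h/4}.$$
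> 4. Perform Steps 2 and 3 on the left by reflection. This gives a cut point $-c_-$, a left tail $B_-$, a number $\sigma_-$, and outer branches covering $(-\infty,-c_-]$.
> 5. With $\sigma=\sigma_++\sigma_-$, define the *central branch*
> $$I=[-c_-,c_+],\qquad A=\mathbb R\setminus(B_+\cup B_-),\qquad b=1-(1-\gamma)\sigma .$$

**Theorem 14 (SPLIT).** *For every distribution $P$ on $\mathbb R$, the triples in Algorithm 2 are branches, and the following hold.*

1. *Their intervals $I$ cover $\mathbb R$ and have length at most $2\epsilon$.*
2. *Every branch has $b\ge\theta$.*
3. *The prices of the active branches sum to at most $1$.*

*If $P$ is the empirical distribution of at most $n$ points, the active branches can be computed in time $O(\theta^{-1}(1-\alpha)^{-2}n\log n)$.*

### 3.2 Analysis of the Main Algorithm

The list size is controlled by the weights alone.

**Lemma 15.** *After every round of Algorithm 1, all weights lie in $[\theta,1]$ and there are at most $1/\theta$ nodes.*

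For correctness, we follow the node that has made only correct guesses.

**Definition 16 (Good node).** A node $(\nu,U,W)$ present after round $i$ is *good* if $|\nu_l-\mu_l|\le\epsilon$ for all $l\le i$ and the following holds. There are an integer $D\ge0$, a number $a\ge\theta$, and a box $X$ constraining at most $D$ coordinates, all among the first $i$, such that

$$U=T\cap X,\qquad\Pr[G\in X]\ge a,\qquad W=\frac{(|U|/n)^q}{a^{q+1}}\le(1-\theta)^D .$$

**Lemma 17.** *If $S_G$ is representative, then a good node is present after every round.*

### 3.3 List Reduction

For Theorem 4, we run Algorithm 1 with $\epsilon=\epsilon_\alpha/\sqrt k$ and then shorten the list. The loss in accuracy must not depend on the length of the list, which is exponential in $k$.

**Proposition 18.** *Let $S_G$ be $k$-regular. Suppose we are given $\rho>0$ and a list $M$ containing some $\nu^*$ with $\|\nu^*-\mu\|_{2,k}\le\rho$. In time $\mathrm{poly}(|M|,1/\alpha)\cdot(d+kn)$, one can find a sublist containing some $\nu$ with $\|\nu-\mu\|_{2,k}\le3\rho+O(\epsilon_\alpha)$. The sublist has size at most $2/\alpha$, and size one if $\alpha\ge\frac34$.*

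### 3.4 Lower Bounds

Our lower bounds hold in Huber's model, where the samples are independent draws from a distribution $P\ge\alpha N(\mu,\mathbb I_d)$. Such a sample is $\alpha^2$-pure except with probability $e^{-\alpha(1-\alpha)^2n/2}$. Theorems 1 and 4 therefore apply to this model after replacing $\alpha$ by $\alpha^2$.

**Theorem 19 (List size and sample size).** *Let $0<\epsilon\le\epsilon_\alpha/8$ and $\eta=\exp(-\Lambda^2/(288\epsilon^2))$. Suppose an algorithm uses $n$ samples and returns at most $L$ vectors. Suppose it has $L_\infty$-error at most $\epsilon$ with probability at least $\frac12$, for every $1$-sparse $\mu$ and every $P\ge\alpha N(\mu,\mathbb I_d)$. Then*

$$L\ge\tfrac12\min\{d,\lfloor1/\eta\rfloor\}\qquad\text{and}\qquad n\ge\frac{\log(d/4L)}{2(1-\alpha)^2\eta}.$$

The first inequality is the $L_\infty$ counterpart of the list-size lower bounds in [DKS18, CCKL25].

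A statistical query (SQ) algorithm with tolerance $\xi$ submits functions $f:\mathbb R^d\to[-1,1]$ and receives $\mathbb E_Pf$ up to an adversarial error of at most $\xi$.

**Theorem 20 (SQ lower bound).** *Let $t\ge1$ be an integer, $k\ge2t$, $d\ge2k^2$ and $0<\rho^2\le k\Lambda/(18t)$. Assume that $t=1$ or $\alpha\le(2k)^{-t}$. Suppose an SQ algorithm makes at most $N$ queries of tolerance*

$$\xi\ge4k\exp\Big(-\frac{k\Lambda^2}{288\,t^2\rho^2}\Big)$$

*and returns at most $L$ vectors. Suppose it has Euclidean error at most $\rho$ with probability at least $\frac12$, for every $k$-sparse $\mu$ and every $P\ge\alpha N(\mu,\mathbb I_d)$. Then*

$$\frac{4N}{\xi^2(\alpha(1-\alpha))^k}+L\;\ge\;\frac12\Big(\frac d{2k}\Big)^{t+1}.$$

Take $\rho=O(\epsilon_\alpha)$, with $k$ large relative to $t$ and $\alpha$ as in the theorem. If $N+L\le F(k,\alpha)\,d^t$ for any function $F$, then for large $d$ the tolerance must be $(2/\alpha)^{-\Omega(k/t^2)}$. This is the SQ analogue of the sample size in Theorem 4. The theorem counts queries, so it does not exclude savings from evaluating many queries at once, as in [Pen24].

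## 4 Conclusion and Future Work

A Gaussian mean can be list-decoded to any entrywise accuracy in one pass over its coordinates, with a dimension-free list and $O(\log d)$ samples. This yields exact support recovery at every sparsity, and the minimax Euclidean error in nearly linear time for small $k$. Two questions remain. Our proof relies on independence, and we do not know whether Theorem 1 holds for a known covariance matrix with unit diagonal. We also do not know whether the factor $t^2$ in Theorem 20 can be improved to $t$.

## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 10

Integrating $\phi$ over $[s-1,s]$ gives $\bar\Phi(s-1)\ge\phi(s)\ge e^{-s^2/2-1}\ge e^{-3s^2/2}$.

For the second claim, it suffices to show that the hazard rate $\phi/\bar\Phi=-(\log\bar\Phi)'$ is at least $s/4$ on $[s/2-1,\infty)$. The Gaussian hazard rate is increasing, so we check the left endpoint. For $s=1$ and $s=2$ its values there exceed $0.50$ and $0.79$, respectively. For $s\ge4$, use $\phi(y)/\bar\Phi(y)\ge y$ and $s/2-1\ge s/4$. ∎

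### A.2 Proof of Proposition 12

Let $D=\min\{d,\lfloor\theta^{-2}\rfloor\}$. Boxes on a fixed set of $D$ coordinates have VC dimension $2D$. Apply Fact 8 with failure probability $\tau/d^D$, and take a union bound over the coordinate sets. At the stated sample size, every frequency is within $(1-\alpha)\theta^2$ of its probability. If $\Pr[G\in X]\ge\theta^2$, the frequency of $X$ is therefore at least $\alpha\Pr[G\in X]$.

The second claim follows in the same way, since halfspaces on $k$ fixed coordinates have VC dimension $k+1$. ∎

## B Analysis of SPLIT

We prove Theorem 14. By symmetry, it suffices to treat the outer branches on the right. Let $j$ be the index chosen in Step 2. The definitions and (2.1) give

$$\sum_{l=0}^Jg_l\le\frac\epsilon4,\qquad g_j\le\frac{s_j}8,\qquad\gamma_j=\frac{\epsilon s_j^2}{64s_J}+\gamma,\qquad q\gamma_j=10s_j^2+q\gamma,\qquad q\gamma\ge2560 .\tag{B.1}$$

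Lemma 10 gives $p_l\ge e^{-3s_l^2/2}$ for every $l$. Also $\sigma\le2\bar\Phi(1)<\frac13$.

### B.1 The Triples Are Branches

**Outer branches.** Let $m\in I_h$ and $y\sim N(m,1)$. Then $m\ge u_j+2g_j+\kappa_h$. By (B.1), we have $r_j-2g_j-\kappa_h\ge s_j/2-1$. Lemma 10 therefore yields

$$\Pr[y\in H_j]\ge\bar\Phi(r_j-2g_j-\kappa_h)\ge p_je^{2\gamma_j+\kappa_h/4}=e^{\gamma_j}b_h\ge b_h+\gamma p_j .$$

The probability that $y\notin I_h+[-w_j,w_j]$ is at most $2\bar\Phi(w_j)\le\gamma p_j$. Hence $\Pr[y\in A_h]\ge b_h$.

**Central branch.** Let $m\in[-c_-,c_+]$ and $y\sim N(m,1)$. If $j<J$, then $u_{j+1}-m\ge g_j$. Lemma 10 with $s=s_{j+1}$ gives

$$\Pr[y\in B_+]\le\bar\Phi(r_{j+1}+g_j)\le p_{j+1}e^{-2\gamma_j}\le(1-\gamma)\sigma_+ .$$

If $j=J$, then $\Pr[y\in B_+]=0=\sigma_+$. Adding the corresponding bound for $B_-$ gives $\Pr[y\in A]\ge1-(1-\gamma)\sigma$.

**Claims 1 and 2.** The intervals cover $\mathbb R$ by construction. The outer ones have length $\epsilon$, and $c_\pm\le3\epsilon/4$ by (B.1). The central branch has $b\ge\frac23\ge\theta$. The outer branches have $b_h\ge p_J\ge e^{-3s_J^2/2}>\theta$ by (2.1).

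### B.2 The Sum of the Prices

**The central price is at most $1-\sigma$.** The maximality of $j$ gives $P(B_+)\ge\sigma_+$, and likewise $P(B_-)\ge\sigma_-$. The two tails are disjoint, so $P(A)\le1-\sigma$. Next,

$$\frac{1-\sigma}b=1-\frac{\gamma\sigma}b\le e^{-\gamma\sigma},\qquad\frac1b\le\frac1{1-\sigma}\le e^{2\sigma}.$$

The price is therefore at most $e^{-(q\gamma-2)\sigma}\le e^{-2\sigma}\le1-\sigma$.

It remains to show that the active outer branches on the right have total price at most $\sigma_+$. Since $P(A_h)\le P(H_j)\le p_j$ and $q\ge1$, the price of the $h$-th branch satisfies

$$\pi_h\le\frac{e^{-q\gamma_j}}{p_j}\cdot\frac{P(A_h)}{p_j}\cdot e^{-q\kappa_h/4}.\tag{B.2}$$

**Case $j=J$.** We have $\gamma_J\ge\epsilon s_J/64\ge4\Lambda$, so $e^{-q\gamma_J}\le\theta^2$. Since $p_J>\theta$, (B.2) gives $\pi_h<\theta$. No outer branch on the right is active.

**Case $j<J$.** A point of the line lies in at most $\omega_j:=2+2w_j/\epsilon$ of the sets $A_h$, all of which are contained in $H_j$. Hence $\sum_hP(A_h)\le\omega_jp_j$. Moreover,

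$$1\le w_j^2\le3s_j^2+2\log(64/\delta)\le3s_j^2+11/\delta .$$

Using $\omega_j\le4w_j/\delta$ and $\log w_j\le w_j^2/2$, we obtain

$$\log\omega_j\le\tfrac32s_j^2+8/\delta\le\tfrac32s_j^2+q/16 .$$

Split the sum over $h$ according to whether $h\epsilon\le\frac14$. This gives

$$\sum_h\frac{P(A_h)}{p_j}e^{-q\kappa_h/4}\le\sum_{h\ge0}e^{-q\epsilon h/4}+\omega_je^{-q/16}\le2+e^{3s_j^2/2}\le3e^{3s_j^2/2}.$$

By (B.1) and (B.2),

$$\sum_h\pi_h\le3e^{3s_j^2}\cdot e^{-10s_j^2-2560}\le e^{-6s_j^2}=e^{-3s_{j+1}^2/2}\le p_{j+1}=\sigma_+ .$$

The active prices thus sum to at most $(1-\sigma)+\sigma_++\sigma_-=1$. This proves Claim 3.

### B.3 Running Time

An active branch has $P(A_h)>0$, and at most $\omega_jn$ indices $h$ have this property. After sorting the points, one sweep finds these indices and the values $P(A_h)$ in time $O(\omega_jn)$. Since $\Lambda\ge1-\alpha$, we have $1/\delta\le s_J/(1-\alpha)$. Hence $\omega_j=O(s_J^2/(1-\alpha)^2)=O(\theta^{-1}(1-\alpha)^{-2})$. Finding $j$ takes time $O(Jn)$, which is within the same bound. ∎

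## C Proofs of the Main Results

### C.1 Proof of Lemma 15

The children of a node have total weight at most the weight of that node. This is immediate in case (i), and it follows from Claim 3 of Theorem 14 in case (ii). So the weights sum to at most $1$ after every round. Every node has weight at least $\theta$ by construction. ∎

### C.2 Proof of Lemma 17

The initial node is good, with $X=\mathbb R^d$, $a=1$ and $D=0$. Let $(\nu,U,W)$ be good after round $i-1$. By Theorem 14, some branch $(I,A,b)$ at this node has $\mu_i\in I$, and so $|\mathrm{mid}(I)-\mu_i|\le\epsilon$. Let $\pi$ be its price, and put $X'=X\cap\{x:x_i\in A\}$.

We first check that Definition 11 applies to $X'$. From $\theta\le W\le(1-\theta)^D$ we get $D\le\theta^{-1}\log(1/\theta)$, so $D+1\le\theta^{-2}$. The box $X$ does not constrain coordinate $i$, so independence gives $\Pr[G\in X']\ge ab\ge\theta^2$. The definition holds for all such boxes simultaneously, so it does not matter that $X'$ depends on the data.

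It follows that $|T\cap X'|\ge\alpha\, ab\,|S_G|\ge\alpha^2ab\,n$. Since $P(A)=|T\cap X'|/|U|$, we conclude that

$$W\pi=\frac{(|T\cap X'|/n)^q}{(ab)^{q+1}}\ge\frac{\alpha^{2q}}{ab}=\frac\theta{ab}\ge\theta .\tag{C.1}$$

As $W\le1$, the branch is active.

If it is the only active branch, then the child in case (i) is good with the same $X$, $a$ and $D$.

Otherwise another branch has price at least $\theta$, so $\pi\le1-\theta$ by Claim 3 of Theorem 14. By (C.1), case (ii) creates a child with sample set $T\cap X'$ and weight $W\pi\le(1-\theta)^{D+1}$. Finally, (C.1) and $W\pi\le1$ imply $ab\ge\theta$. This child is good with $X'$, $ab$ and $D+1$. ∎

### C.3 Proof of Theorem 1

We have $|S_G|\ge\alpha n\ge\theta n$ and $\Lambda^2/\epsilon^2\ge1$. By (2.1) and Proposition 12, for a large enough $C$ the set $S_G$ is representative with probability at least $1-\tau$. Lemma 17 then gives an output within $L_\infty$-distance $\epsilon$ of $\mu$. Lemma 15 bounds the list size by $1/\theta\le L$.

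There are at most $d/\theta$ calls to SPLIT, and at most $d/\theta$ children are created. Each child takes time $O(n)$ if partial estimates are stored using pointers to their parents. The total time is $O(\theta^{-2}(1-\alpha)^{-2}dn\log n)=O(\Gamma\, dn\log n)$. ∎

### C.4 Proof of Proposition 18

If $\alpha<\frac34$, let $K=\lceil2/\alpha\rceil$ and $z=\sqrt{2\log(4K)}$. If $\alpha\ge\frac34$, let $K=2$ and $z=4(1-\alpha)$. In both cases $z=O(\epsilon_\alpha)$. Put $\Delta=2(\rho+z)$, measure distances in $\|\cdot\|_{2,k}$, and repeat the following steps.

1. Scan $M$, selecting each vector that is farther than $\Delta$ from all those already selected. Stop when $K$ vectors are selected. If the scan ends with fewer, return them.
2. For each selected pair, choose a $k$-sparse unit vector $v_{\nu\nu'}=-v_{\nu'\nu}$ with $v_{\nu\nu'}\cdot(\nu'-\nu)>\Delta$. Define the *cell* of $\nu$ as the set of $x\in T$ such that $v_{\nu\nu'}\cdot(x-\frac{\nu+\nu'}2)<0$ for every other selected $\nu'$.
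3. Delete from $M$ a selected vector whose cell is smallest.

The cells are disjoint, so the cell of the deleted vector has at most $n/K$ points. We show that $\nu^*$ is never deleted. If it is selected, then for $v=v_{\nu^*\nu'}$,

$$v\cdot\Big(x-\frac{\nu^*+\nu'}2\Big)<v\cdot(x-\mu)+\rho-\frac\Delta2=v\cdot(x-\mu)-z .$$

By $k$-regularity, each of the $K-1$ other selected vectors excludes at most a fraction $\bar\Phi(z)+\alpha(1-\alpha)/24$ of $S_G$ from the cell of $\nu^*$.

If $\alpha<\frac34$, then $K\le3/\alpha$ and this fraction is at most $1/(4K)$. The cell thus has at least $\frac34\alpha n>n/K$ points.

If $\alpha\ge\frac34$, then $z\le1$, and convexity of $\bar\Phi$ on $[0,1]$ gives $\bar\Phi(z)\le\frac12-0.34z$. The excluded fraction is at most $\frac12-(1-\alpha)$. The cell thus has at least $\alpha(\frac32-\alpha)n>n/2$ points.

So $\nu^*$ survives to the last scan, and it is within $\Delta$ of a returned vector. That vector is within $\Delta+\rho=3\rho+2z$ of $\mu$. At most $K-1$ vectors are returned. There are at most $|M|$ rounds, each taking time $O(|M|Kd+K^2kn)$. ∎

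### C.5 Proof of Theorem 4

Apply Theorem 1 with $\epsilon=\epsilon_\alpha/\sqrt k$ and failure probability $\tau/2$. Here $\Lambda^2/\epsilon^2=k\max\{1,\Lambda\}$, so $L=(2/\alpha)^{O(k)}$. The list contains some $\nu^*$ with $\|\nu^*-\mu\|_{2,k}\le\epsilon_\alpha$. By Proposition 12, $S_G$ is $k$-regular with probability at least $1-\tau/2$. Apply Proposition 18 with $\rho=\epsilon_\alpha$, and then apply $\mathrm{trim}_k$ to each remaining vector. Fact 9 gives the error bound. ∎

### C.6 Proof of Corollary 6

We may assume $\alpha<\frac12$ by decreasing it. We use [DKS18, Theorem 1.3] with degree parameter one. From $\mathrm{poly}(d/\alpha)$ samples and in polynomial time, it returns $O(1/\alpha)$ vectors. With high probability, one of them is within Euclidean distance $R=\tilde O(\alpha^{-1/2})$ of $\mu$.

For each such vector $u$ and each output $\nu$ of Theorem 1, clip $u$ coordinatewise to the box $\nu+[-\epsilon,\epsilon]^d$. For the correct pair, the box contains $\mu$, so clipping does not increase the error in any coordinate. The resulting error vector $e$ satisfies $\|e\|_2\le R$ and $\|e\|_\infty\le2\epsilon$. Hence $\|e\|_p^p\le R^2(2\epsilon)^{p-2}$. This is at most $\zeta^p$ for a choice of $\epsilon$ depending only on $\alpha$, $\zeta$ and $p$. ∎

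## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 19

Let $\beta=3\epsilon$, so that $\beta\le\Lambda$ and $\beta^2\le\Lambda/6$. Put $y_0=\Lambda/(2\beta)+\beta/2$ and define

$$\psi(y):=\big(\alpha\phi_\beta(y)-\sqrt\alpha\,\phi(y)\big)_+=\alpha\phi_\beta(y)\big(1-e^{-\beta(y-y_0)}\big)_+\le\alpha\beta\,(y-y_0)_+\,\phi_\beta(y).$$

We use three elementary estimates:

- $y_0-2\beta\ge\Lambda/(4\beta)$, and $\exp(-\frac12(\Lambda/4\beta)^2)=\eta$.
- For $Z\sim N(0,1)$, $y\ge0$ and $l\in\{1,2\}$, we have $\mathbb E(Z-y)_+^l\le e^{-y^2/2}\,\mathbb EZ_+^l\le\frac12e^{-y^2/2}$.
- $\sqrt\alpha\,\beta\le\sqrt\alpha\,\Lambda\le2(1-\sqrt\alpha)$.

Together with $\phi_\beta^2/\phi=e^{\beta^2}\phi_{2\beta}$ and $\alpha e^{\beta^2}\le1$, they give

$$p:=\int\psi\le\frac{\alpha\beta\eta}2\le(1-\sqrt\alpha)\eta,\qquad\int\frac{\psi^2}\phi\le\frac{\alpha\beta^2\eta}2\le2(1-\alpha)^2\eta .$$

For $V\subseteq[d]$ with $|V|\le1/\eta$, let $P_V$ have density

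$$1-|V|p+\sum_{i\in V}\frac{\psi(x_i)}{\phi(x_i)}$$

with respect to $N(0,\mathbb I_d)$. Since $1-|V|p\ge\sqrt\alpha$, this is a probability distribution, and $P_V\ge\alpha N(\beta e_i,\mathbb I_d)$ for every $i\in V$.

Let $E_i$ be the event that some output is within $L_\infty$-distance $\epsilon$ of $\beta e_i$. These means are $3\epsilon$ apart, so at most $L$ of the events occur at once. Under $P_V$, each $E_i$ with $i\in V$ has probability at least $\frac12$. Hence $L\ge|V|/2$, which gives the first bound.

For the second bound, $\chi^2(P_{\{i\}}\|P_\emptyset)\le2(1-\alpha)^2\eta$. Applying Cauchy–Schwarz to the $n$-fold products,

$$\tfrac14\le\Pr_{P_{\{i\}}}[E_i]^2\le e^{2n(1-\alpha)^2\eta}\Pr_{P_\emptyset}[E_i].$$

Summing over $i\in[d]$ gives $d/4\le e^{2n(1-\alpha)^2\eta}L$. ∎

### D.2 Proof of Theorem 20

We hide the clean component in a distribution whose $t$-wise marginals are standard Gaussian. We then use the set designs of [NW94] and the orthogonality argument of [BFJ+94].

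**Hidden bits.** We construct $t$-wise independent bits $Z_1,\dots,Z_k$ with

$$\Pr[Z_i=0]=1/Q,\qquad\Pr[Z_1=\dots=Z_k=0]\ge\alpha,\qquad\log Q\ge\Lambda/(2t).$$

For $t=1$, take $Q=1/\alpha$ and make all the bits equal. Otherwise, choose a prime $Q\in(\alpha^{-1/t}/2,\,\alpha^{-1/t}]$. Then $Q\ge k$, and $\log Q\ge\Lambda/t-\log2\ge\Lambda/(2t)$. Draw a uniformly random polynomial of degree less than $t$ over $\mathbb F_Q$, and set $Z_i=0$ exactly when it vanishes at $i$. The zero polynomial has probability $Q^{-t}\ge\alpha$.

**A distribution on $\mathbb R^k$.** Let $a=3\rho/\sqrt k$, so that $a^2\le\log Q$. Choose a density $\psi_0$ with $\min\{\phi_a,Q\phi\}\le\psi_0\le Q\phi$. Its total variation distance from $\phi_a$ is at most

$$\int(\phi_a-Q\phi)_+\le\bar\Phi\Big(\frac{\log Q}a-\frac a2\Big)\le\exp\Big(-\frac{\log^2Q}{8a^2}\Big)\le\frac\xi{4k}.$$

Let $\psi_1=(Q\phi-\psi_0)/(Q-1)$, which is also a density. Given the bits, draw the coordinates independently with densities $\psi_{Z_i}$, and call the resulting law $H$. Any $t$ coordinates of $H$ are independent standard Gaussians. Both $\psi_0$ and $\psi_1$ are at most $\phi/(\alpha(1-\alpha))$. So the density of $H$ with respect to $N(0,\mathbb I_k)$ is at most $B:=(\alpha(1-\alpha))^{-k}$.

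Define $H'$ in the same way, except that $N(a\mathbf 1,\mathbb I_k)$ is used when all the bits are zero. Then $H'\ge\alpha N(a\mathbf 1,\mathbb I_k)$, and $H'$ is within total variation distance $\xi/4$ of $H$.

**Many supports.** Choose a prime $m\in(d/2k,\,d/k]$, so that $m\ge k$. Identify $[k]\times\mathbb F_m$ with a subset of $[d]$. The graphs over $[k]$ of the polynomials of degree at most $t$ form a family of $m^{t+1}$ sets $V$ of size $k$. Any two of them share at most $t$ elements.

Let $H_V$ and $H'_V$ place $H$ and $H'$ on $V$, with independent standard Gaussians elsewhere. Then $H'_V$ is a valid instance with mean $a\mathbf 1_V$. Any two of these means are at distance at least $a\sqrt{2(k-t)}\ge3\rho$.

**Orthogonality.** Let $1+h_V$ be the density of $H_V$ with respect to $N(0,\mathbb I_d)$, and write $\mathbb E_0$ for expectation under this Gaussian. Take $V\ne V'$ and condition on the coordinates in $V\cap V'$. The functions $h_V$ and $h_{V'}$ become independent, and both have conditional mean zero because $|V\cap V'|\le t$. Thus $\mathbb E_0[h_Vh_{V'}]=0$. Also $\mathbb E_0h_V^2\le B$.

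For any query $f$, Bessel's inequality gives $\sum_V(\mathbb E_0[fh_V])^2\le B$. So all but $4B/\xi^2$ of the sets $V$ satisfy $|\mathbb E_{H_V}f-\mathbb E_0f|\le\xi/2$. For these sets, $\mathbb E_0f$ is a legal answer under $H'_V$.

Let the oracle give this answer whenever it is legal. Fix the algorithm's randomness, and consider the run in which every query $f$ is answered by $\mathbb E_0f$. This is the actual run for all but $4NB/\xi^2$ of the sets $V$, and its output is within $\rho$ of at most $L$ of the means. Averaging over the randomness gives $4NB/\xi^2+L\ge\frac12m^{t+1}\ge\frac12(d/2k)^{t+1}$. ∎
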